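# The Age of Incorrect Information of a Diffusion: the Price of Ignoring the Size of the Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Age of Incorrect Information (**AoII**) of a continuous source can be studied through one bit, which tells whether the estimation error exceeds a tolerance. We determine what a transmitter loses by watching only this bit. We assume that samples are delivered instantly under a rate budget $\delta$, and that the size of the error evolves between samples as a one-dimensional diffusion. First, we show that one timer policy is optimal among bit-watching transmitters for every non-decreasing penalty. Next, we bound the factor by which its rate must grow to match, for all penalties at once, transmitters that see the error exactly. For the scalar Wiener process, $4/\pi$ suffices and no smaller constant does. The factor is below $1.47$ whenever the error has no inward drift outside the tolerance. As $\delta\to0$, it grows like $\ln\ln(1/\delta)$ for stable Ornstein–Uhlenbeck sources. It is eventually at most $\ln(1/\delta)$ for each source in our class, and this order is attained. Finally, we revisit the principle that AoII-optimal policies are error-optimal. It fails for the scalar Wiener process. However, when the optimal AoII is positive, the error probability of an AoII-optimal policy for that source is within a factor $4/\pi$ of the minimum, and this constant is also sharp.

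## I. Introduction

In many monitoring systems, the harm done by a wrong estimate depends on how long it stays wrong. The AoII was introduced in [2] to measure this effect. Maatouk, Assaad and Ephremides [1] then allowed any non-decreasing penalty $f$, so that $f$ can express the goal of the communication. They call an estimate wrong when its error reaches a tolerance $c$, keep only the indicator $d_t$ of this event, and model $d_t$ as a two-state Markov chain. In that model, a randomized threshold on the age is optimal, and it also minimizes the error probability. The latter fact had been observed numerically in [3]. The authors of [1] caution that passing to $d_t$ may lose performance for a general continuous source, but they do not quantify the loss.

Later work has mostly enlarged the Markov chain. For finite-state sources, optimal thresholds depend on the source state and on the estimate [4]–[7], and simpler single-threshold policies are compared with them numerically [5]. Continuous-valued sources appear in [8], with a variant of the metric for autoregressive processes, and in [9], for piecewise linear signals. For the mean squared error, the value of watching a diffusion is well understood. Level-triggered sampling of a Wiener process beats periodic sampling by a factor of three [10], and optimal samplers under random delay are known [11], [12]. We know of no corresponding result for the AoII.

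We therefore ask how much the size of the error is worth to a transmitter that already knows how long the estimate has been wrong. Our contributions, all for instantaneous delivery, are as follows.

- We solve the AoII problem for transmitters that see only $d_t$, using the true, non-Markovian law of $d_t$. One age threshold is optimal for all goals. For time-threshold goals, we also solve the problem in which the error is seen exactly.
- We bound the extra rate with which the age threshold matches every fully informed transmitter for every goal. The sharp factor for the scalar Wiener process is $4/\pi$. The factor stays bounded without mean reversion. For two mean-reverting sources it is unbounded, and we find its exact low-rate asymptotics.
- We find what remains of the error-optimality result of [1]. When the optimal AoII is positive, an AoII-optimal policy errs no more often than the best transmitter that sees only $d_t$. This bound is tight for every source in our class.

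Section II motivates the question, and Section III gives the model. Section IV contains the optimal policies and the rate bounds. Section V treats the error probability, Section VI gives numerical values, and Section VII concludes. The proofs are in the appendices.

## II. Why Watch Only the Mismatch?

A transmitter that sees only $d_t$ needs a comparator and a timer. It samples once the error has stayed outside the tolerance for a set time. Such stopping times are known in finance as Parisian times [13].

The drawback is that the timer may fire just before the error would have returned by itself. For a Wiener process, the excess of the error over $c$ at a given age has a Rayleigh law. This classical fact underlies Azéma's martingale [14], which describes Brownian motion seen through its sign. At low rates, the time spent within tolerance between two samples is proportional to the mean excess at sampling, while the time between samples is close to the mean squared excess. A fixed excess is therefore best for the error probability, as in the sharp martingale inequalities of [15]. A Rayleigh excess $Y$ loses the factor $\mathbb E[Y^2]/\mathbb E[Y]^2=4/\pi$.

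This intuition concerns one goal in one limit. We will prove that, for the Wiener process, no other goal, rate or policy makes the loss larger.

## III. Model and Formulation

### A. System Model

Time is continuous. Let $Z_t=|X_t-\hat X_t|$ be the size of the error, with $Z_0=0$. A sample is delivered instantly and resets $Z$ to $0$. Between samples,

$$dZ_t=\mu(Z_t)\,dt+dW_t,\qquad \mu(z)=\frac{D-1}{2z}+\mu_0(z).$$

Here $W$ is a standard Brownian motion, $D$ is a positive integer, and $\mu_0$ is Lipschitz on $[0,\infty)$. The process is reflected at $0$ when $D=1$. This class contains the following sources.

- **Wiener process in $\mathbb R^D$**, estimated by its last sample. Here $\mu_0=0$.
- **Scalar Gauss–Markov source** $dX_t=aX_tdt+dW_t$, estimated by $e^{a(t-U_t)}X_{U_t}$, where $U_t$ is the last sampling time. Here $D=1$ and $\mu_0(z)=az$. The case $a<0$ is the stable Ornstein–Uhlenbeck source.
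- **Constant pull**, where the error is driven toward zero at speed $b>0$. Here $D=1$ and $\mu_0=-b$.

Fix $c>0$. As in [1], let $d_t=\mathbb 1\{Z_t\ge c\}$, let $V_t$ be the last time at which $d$ was $0$, and define the age $S_t=(t-V_t)d_t$. A *goal* is a non-decreasing function $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$. The age spends no time at any given positive value, so we may take $f$ left-continuous. Then $f(s)=\int\mathbb 1\{s>k\}\,df(k)$.

### B. System Dynamics

A *cycle* is the interval between two consecutive samples. A *burst* is an excursion of $Z$ above $c$. We write $\omega$ for its path and $\zeta$ for the lifetime it would have if no sample interrupted it. Let $H_z$ be the hitting time of level $z$. Define

$$h(z)=\int_c^z e^{-2\int_c^x\mu}\,dx,\qquad m=\frac{2}{h'},\qquad g(z)=\int_c^z\big(h(z)-h(x)\big)m(x)\,dx,$$

$$\psi(z)=\int_0^{z\wedge c}h'(x)\int_0^x m(u)\,du\,dx,\qquad A=\psi(c),\qquad B=\int_0^c m(x)\,dx .$$

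For $x\le c$, the mean time to go from $x$ to $c$ is $A-\psi(x)$. Let $L$ be one half of the semimartingale local time of $Z$ at $c$, and let $\mathbf N$ be the corresponding Itô measure of bursts. Put

$$q(s)=\mathbf N(\zeta>s),\qquad Q(s)=\int_0^s q(u)\,du,\qquad \eta(s)=-\frac{q'(s)}{q(s)} .$$

We use three classical facts.

**(F1) Compensation** [16, Ch. XII]. Within a cycle, the bursts form a Poisson point process in local time with intensity $\mathbf N$. If a non-negative functional $G_t$ of the burst starting at time $t$ is chosen predictably, then $\mathbb E\sum_t G_t=\mathbb E\int\mathbf N[G_t]\,dL_t$.

**(F2) Description of $\mathbf N$** [17], [18]. Under $\mathbf N$, the path is strong Markov and moves like the unsampled diffusion until time $\zeta$. For $z>c$,

$$\mathbf N(H_z<\zeta)=\frac1{h(z)},\qquad q(s)=\lim_{x\downarrow c}\frac{\mathbb P_x(H_c>s)}{h(x)} .$$

The occupation density on $(c,z)$ before $\zeta\wedge H_z$ is $(1-h(x)/h(z))m(x)$. In particular, $\mathbf N[\zeta\wedge H_z]=g(z)/h(z)$. Given $H_z<\zeta$, the path up to $H_z$ is the diffusion with drift $\mu+h'/h$ started at $c$.

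**(F3) Krein representation** [19], [20]. The functions $q(s)$ and $\mathbf N(s<\zeta<H_z)$ are completely monotone in $s$, and hence log-convex. Moreover, $q(0+)=\infty$ and $Q$ is finite. Thus the hazard rate $\eta$ is positive and non-increasing.

For the scalar Wiener process,

$$h=z-c,\quad g=h^2,\quad A=c^2,\quad B=2c,\quad q(s)=\sqrt{\frac{2}{\pi s}},\quad q(s)Q(s)=\frac4\pi. \tag{1}$$

### C. Problem Formulation

A policy $\phi$ is a non-decreasing sequence of sampling times. These are stopping times for the history of $Z$ and an independent random seed. Let $K_T$ be the number of samples in $[0,T]$. The problem is

$$\min_\phi\ J_f(\phi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T f(S_t)\,dt\qquad\text{subject to}\qquad \limsup_{T\to\infty}\frac{\mathbb E K_T}{T}\le\delta .$$

Let $J_f^*(\delta)$ be the infimum. Sampling whenever $Z$ hits $c$ has rate $1/A$ and zero cost, so we assume $0<\delta<1/A$.

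A policy is *mismatch-driven* if it assigns to each burst a predictable deadline in $(0,\infty]$, and interrupts the burst exactly when its age reaches that deadline. Its samples outside bursts are unrestricted. Every policy that observes only $d$, its own samples and the seed has this form, because during a burst it sees nothing but its clock. Let $J_f^d(\delta)$ be the infimum over feasible mismatch-driven policies.

The *price of ignoring the size of the error* is

$$\kappa(\delta)=\inf\big\{\kappa>0:\ J_f^d(\kappa\delta)\le J_f^*(\delta)\ \text{for every goal } f\big\}.$$

## IV. Problem Optimization

### A. Lagrange Approach

We first put a charge on interrupting a single burst. For $k\ge0$ and $z\ge c$, let $\sigma_{k,z}=\inf\{s\ge k:\omega_s\ge z\}$.

**Lemma 1 (One Burst).**

1. Let $k\ge0$, $z>c$ and $\lambda_z=\int_c^z h(x)m(x)\,dx$. Among stopping times $\sigma$ of the burst, $\sigma_{k,z}$ minimizes
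$$\mathbf N\big[(\sigma\wedge\zeta-k)^++\lambda_z\mathbb 1\{\sigma<\zeta\}\big].$$
The minimum $\rho_{k,z}$ is positive and finite, and $\rho_{0,z}=(g(z)+\lambda_z)/h(z)$.
2. Let $n>0$. Among deterministic times $\sigma$, the choice $\sigma=n$ minimizes $\mathbf N[\sigma\wedge\zeta+\mathbb 1\{\sigma<\zeta\}/\eta(n)]$.

*Proof.* See Appendix A.

### B. Structural Results

Fix a feasible policy and a horizon $T$, and close the last cycle with an extra sample at $T$. Let $x_i$ be the value of $Z$ just before the $i$-th sample. Define

$$\nu_T=\frac{\mathbb EK_T+1}{T},\quad \tilde\nu_T=\frac{\mathbb E\sum_i\psi(x_i)}{AT},\quad \ell_T=\frac{\mathbb EL_T}{T},\quad p_T(k)=\frac1T\,\mathbb E\int_0^T\mathbb 1\{S_t>k\}\,dt .$$

A *limit point* $(\tilde\nu,\ell,p)$ is a pointwise limit of $(\tilde\nu_T,\ell_T,p_T)$ along a sequence of horizons tending to infinity.

**Lemma 2 (Balance Relations).** Every sequence of horizons tending to infinity has a subsequence that yields a limit point. Every limit point satisfies $J_f(\phi)\ge\int p\,df$ and, for $k\ge0$ and $z>c$,

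$$1-p(0)=A\tilde\nu+B\ell,\qquad 0\le\tilde\nu\le\delta, \tag{2}$$

$$p(k)\ge p(0)-Q(k)\,\ell, \tag{3}$$

$$p(k)+\lambda_z\delta\ge\rho_{k,z}\,\ell . \tag{4}$$

If the policy is mismatch-driven, then for all $n>0$,

$$p(0)+\frac{\delta}{\eta(n)}\ge\Big(Q(n)+\frac{q(n)}{\eta(n)}\Big)\ell . \tag{5}$$

*Proof.* See Appendix B.

Let $\phi_{k,z}$ sample as soon as $S_t\ge k$ and $Z_t\ge z$, and let $r(k,z)$ be its rate. We call $\phi_{n,c}$ an *age threshold* and $\phi_{0,z}$ a *level threshold*. An age threshold observes only $d$.

**Proposition 1 (Threshold Policies).** The age threshold $\phi_{n,c}$ has rate and age tail

$$r(n,c)=\frac{q(n)}{Aq(n)+B+Q(n)},\qquad P_n(k)=\frac{(Q(n)-Q(k))^+}{Aq(n)+B+Q(n)},$$

and its cost is $\int P_n\,df$. The level threshold $\phi_{0,z}$ has rate $r(0,z)=1/(A+Bh(z)+g(z))$. There are unique $n_\delta>0$ and $z_\delta>c$ with $r(n_\delta,c)=r(0,z_\delta)=\delta$. For each $0\le k<n_\delta$, some $z>c$ satisfies $r(k,z)=\delta$.

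*Proof.* See Appendix C.

The balance relations give a lower bound on the whole age distribution.

**Proposition 2 (Tail Bounds).** Every limit point of a feasible policy satisfies

$$p(k)\ge\delta\,\big(g(z_\delta)-Q(k)h(z_\delta)\big)^+\qquad\text{for all }k\ge0. \tag{6}$$

If the policy is mismatch-driven, then $p(k)\ge P_{n_\delta}(k)$ for all $k\ge0$.

*Proof.* See Appendix D.

### C. Optimal Policy

**Theorem 1 (Optimal Policies).**

1. For every goal, $\phi_{n_\delta,c}$ is optimal among mismatch-driven policies.
2. Let $f(s)=\mathbb 1\{s>k\}$ with $0\le k<n_\delta$, and choose $z>c$ with $r(k,z)=\delta$. Then $\phi_{k,z}$ is optimal among all policies, and its cost is positive. All optimal policies have the same error probability $p(0)$.

*Proof.* See Appendix D.

Part 1 is the counterpart of the threshold theorem of [1], with a decreasing hazard rate in place of a constant one. Part 2 shows that, once the error is visible, the optimal policy depends on the goal.

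### D. The Price of Ignoring the Size of the Error

The bound (6) has the same shape in $k$ as the tail $P_n$. We can therefore match it with one timer.

**Proposition 3 (One Timer for All Goals).** The equation $Q(n^*)=g(z_\delta)/h(z_\delta)$ has a unique solution $n^*>0$. The age threshold $\phi_{n^*,c}$ satisfies $J_f(\phi_{n^*,c})\le J_f^*(\delta)$ for every goal, and its rate is at most $h(z_\delta)q(n^*)\,\delta$. Hence

$$\kappa(\delta)\le h(z_\delta)\,q(n^*).$$

*Proof.* See Appendix E.

**Theorem 2 (The Price).**

1. For the scalar Wiener process, $\kappa(\delta)\le4/\pi$, and $\kappa(\delta)\to4/\pi$ as $c^2\delta\to0$. The timer of Proposition 3 is $n^*=\frac\pi8(\delta^{-1/2}-c)^2$.
2. If $\mu\ge0$ on $[c,\infty)$, then $\kappa(\delta)\le1+w(2/e)<1.47$, where $w(x)$ solves $we^w=x$. This covers Wiener processes in every dimension and Gauss–Markov sources with $a\ge0$.
3. For each source of Section III-A and each $c$, we have $\kappa(\delta)\le\ln(1/\delta)$ for all sufficiently small $\delta$.
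4. Fix $c$ and let $\delta\to0$. For the constant pull and the stable Ornstein–Uhlenbeck source, respectively,
$$\kappa(\delta)\sim\frac14\ln\frac1\delta\qquad\text{and}\qquad\kappa(\delta)\sim\frac{\eta_\infty}{2|a|}\ln\ln\frac1\delta .$$
In the second case, $\eta_\infty=\lim_{s\to\infty}\eta(s)$ lies in $[a^2c^2/2,\infty)$.

*Proof.* See Appendix F.

Mean reversion matters for the following reason. An old burst then has a bounded expected remaining life, so a timer saves a bounded amount of error time per sample. A transmitter that sees the error can reserve its samples for rare large errors, which take longer to decay. In this low-rate regime both transmitters improve only slightly on never sampling, and $\kappa$ compares the rates they need for the same improvement.

## V. Comparison with the Error Framework

The error probability $\mathrm{Err}(\phi)$ is the cost of $\phi$ for the goal $\mathbb 1\{s>0\}$. By Theorem 1, its minimum over all policies and its minimum over mismatch-driven policies are

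$$\mathrm{Err}^*(\delta)=\delta\,g(z_\delta),\qquad \mathrm{Err}^d(\delta)=\delta\,\frac{Q(n_\delta)}{q(n_\delta)} .$$

Among mismatch-driven policies, the age threshold is both AoII-optimal and error-optimal, in agreement with [1]. The next theorem describes what happens among all policies.

**Theorem 3 (Error of AoII-Optimal Policies).**

1. For every goal and every feasible policy,
$$J_f(\phi)\ge\big(1+\mathrm{Err}(\phi)-\mathrm{Err}^d(\delta)\big)\,J_f^*(\delta).$$
In particular, if $J_f^*(\delta)>0$, every AoII-optimal policy has $\mathrm{Err}(\phi)\le\mathrm{Err}^d(\delta)$.
2. For the goals $\mathbb 1\{s>k\}$, the error probability of the optimal policies tends to $\mathrm{Err}^d(\delta)$ as $k\uparrow n_\delta$.
3. For the scalar Wiener process, $1<\mathrm{Err}^d(\delta)/\mathrm{Err}^*(\delta)<4/\pi$. The ratio tends to $4/\pi$ as $c^2\delta\uparrow1$.

*Proof.* See Appendix G.

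The condition $J_f^*(\delta)>0$ excludes goals for which an optimal policy may leave part of its budget unused.

**Conclusion 1.** For the scalar Wiener process, at every rate $0<\delta<1/c^2$, there are goals with positive optimal cost for which no AoII-optimal policy is error-optimal. Over all goals with positive optimal cost and all such rates, the worst-case loss in error probability is exactly the factor $4/\pi$.

## VI. Numerical Results

We evaluate the closed forms for the scalar Wiener process. With $u=c\sqrt\delta$, equation (1) and Proposition 1 give

$$\mathrm{Err}^*=(1-u)^2,\qquad \mathrm{Err}^d=\frac\pi4\Big(\sqrt{u^2+\tfrac4\pi(1-u^2)}-u\Big)^2,\qquad \frac{r(n^*,c)}{\delta}=\frac1{u^2+\frac\pi4(1-u^2)} .$$

The last expression is an upper bound on $\kappa$. A lower bound is the rate factor that a timer needs in order to reach $\mathrm{Err}^*$.

| $c^2\delta$ | $\mathrm{Err}^*$ | $\mathrm{Err}^d$ | Ratio | Lower bound on $\kappa$ | Upper bound on $\kappa$ |
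|---|---|---|---|---|---|
| 0.01 | 0.810 | 0.829 | 1.023 | 1.239 | 1.270 |
| 0.09 | 0.490 | 0.525 | 1.071 | 1.177 | 1.243 |
| 0.25 | 0.250 | 0.281 | 1.122 | 1.122 | 1.192 |
| 0.64 | 0.040 | 0.048 | 1.208 | 1.046 | 1.084 |

The rate price is near $4/\pi$ when samples are scarce. The error ratio is near $4/\pi$ when they are almost sufficient to avoid all errors.

## VII. Conclusion and Future Work

With instantaneous delivery, reducing a scalar Wiener source to its mismatch bit costs at most about 27% in rate, whatever the goal. A constant bound persists when the error has no inward drift outside the tolerance, while mean reversion can make the price unbounded. We have not determined the best constant in part 2 of Theorem 2, or the fully informed optimal policy for a general goal. Transmission delays and sources with jumps are natural next steps.

## References

[1] A. Maatouk, M. Assaad, and A. Ephremides, "The age of incorrect information: an enabler of semantics-empowered communication," arXiv:2012.13214.

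[2] A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, "The age of incorrect information: A new performance metric for status updates," *IEEE/ACM Trans. Netw.*, 2020.

[3] C. Kam, S. Kompella, and A. Ephremides, "Age of incorrect information for remote estimation of a binary Markov source," *IEEE INFOCOM Workshops*, 2020.

[4] Y. Chen and A. Ephremides, "Minimizing age of incorrect information for unreliable channel with power constraint," arXiv:2101.08908.

[5] I. Cosandal, N. Akar, and S. Ulukus, "Multi-threshold AoII-optimum sampling policies for CTMC information sources," arXiv:2407.08592.

[6] J. Luo and N. Pappas, "On the cost of consecutive estimation error: Significance-aware non-linear aging," arXiv:2410.03637.

[7] K. Bountrogiannis, A. Ephremides, P. Tsakalides, and G. Tzagkarakis, "Minimizing the age of incorrect information of discrete-time Markov sources with hybrid ARQ," arXiv:2603.28369.

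[8] B. Joshi, R. V. Bhat, B. N. Bharath, and R. Vaze, "Minimization of age of incorrect estimates of autoregressive Markov processes," *WiOpt*, 2021.

[9] S. Saha, H. S. Makkar, V. B. Sukumaran, and C. R. Murthy, "On the relationship between mean absolute error and age of incorrect information in the estimation of a piecewise linear signal over noisy channels," *IEEE Commun. Lett.*, 2022.

[10] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," *IEEE CDC*, 2002.

[11] Y. Sun, Y. Polyanskiy, and E. Uysal, "Sampling of the Wiener process for remote estimation over a channel with random delay," *IEEE Trans. Inf. Theory*, 2020.

[12] T. Z. Ornee and Y. Sun, "Sampling and remote estimation for the Ornstein-Uhlenbeck process through queues: Age of information and beyond," arXiv:1902.03552.

[13] M. Chesney, M. Jeanblanc-Picqué, and M. Yor, "Brownian excursions and Parisian barrier options," *Adv. Appl. Probab.*, 1997.

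[14] J. Azéma and M. Yor, "Étude d'une martingale remarquable," *Séminaire de Probabilités XXIII*, 1989.

[15] L. E. Dubins and G. Schwarz, "A sharp inequality for sub-martingales and stopping-times," *Astérisque* 157–158, 1988.

[16] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.

[17] J. Pitman and M. Yor, "A decomposition of Bessel bridges," *Z. Wahrsch. Verw. Gebiete*, 1982.

[18] P. Salminen, P. Vallois, and M. Yor, "On the excursion theory for linear diffusions," arXiv:math/0612687.

[19] F. B. Knight, "Characterization of the Lévy measures of inverse local times of gap diffusion," *Seminar on Stochastic Processes*, 1981.

[20] S. Kotani and S. Watanabe, "Krein's spectral theory of strings and generalized diffusion processes," *Lecture Notes in Math.* 923, 1982.

## Appendix A: Proof of Lemma 1

Let $\gamma=\int_c^z m$, so that $\lambda_z=\gamma h(z)-g(z)$. Define $v=\gamma h-g$ on $[c,z]$ and $v=\lambda_z$ beyond $z$. On $[c,z]$ we have $v'(x)=h'(x)\int_x^z m\ge0$. Thus $v$ is $C^1$, $v(c)=0$, and $0<v\le\lambda_z$ on $(c,\infty)$. Moreover, $\frac12v''+\mu v'$ equals $-1$ on $(c,z)$ and $0$ beyond $z$.

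It follows that $v(\omega_s)+s$, stopped at $\zeta$, is a submartingale. It is a martingale until $\omega$ enters $[z,\infty)$. Optional stopping gives, from any $x>c$,

$$\mathbb E_x\big[\sigma\wedge\zeta+\lambda_z\mathbb 1\{\sigma<\zeta\}\big]\ge v(x), \tag{7}$$

with equality when $\sigma$ is the entrance time of $[z,\infty)$.

Suppose $k>0$, and consider bursts with $\zeta>k$. If $\sigma<k$, the cost is $\lambda_z\ge v(\omega_k)$. Otherwise, apply (7) at time $k$. The functional is therefore at least $\mathbf N[v(\omega_k);\zeta>k]$, with equality for $\sigma_{k,z}$. This number lies in $(0,\lambda_zq(k)]$.

Suppose $k=0$, and apply the same argument at time $H_x$ for $c<x<z$. The functional is at least $v(x)/h(x)$, which tends to $\gamma$ as $x\downarrow c$. By (F2), the rule $H_z$ attains $(g(z)+\lambda_z)/h(z)=\gamma$.

For part 2, the functional equals $Q(\sigma)+q(\sigma)/\eta(n)$. Its derivative is $q(\sigma)(1-\eta(\sigma)/\eta(n))$. By (F3), this is non-positive before $n$ and non-negative after $n$. ∎

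## Appendix B: Proof of Lemma 2

On $(0,c)$ we have $\frac12\psi''+\mu\psi'=1$. Also $\psi'(0)=0$, and $\psi'$ jumps from $B$ to $0$ at $c$. By the Itô–Tanaka formula, within a cycle the process

$$\psi(Z_t)-\int_0^t\mathbb 1\{Z_u<c\}\,du+BL_t$$

is a martingale, since $\psi'$ is bounded. For a cycle stopped at a bounded time $\tau$, this gives

$$\mathbb E[\text{time below }c]=\mathbb E\,\psi(Z_\tau)+B\,\mathbb EL_\tau . \tag{8}$$

Summing over the cycles in $[0,T]$ yields $1-p_T(0)=A\tilde\nu_T+B\ell_T$. Since $0\le\psi\le A$, we have $0\le\tilde\nu_T\le\nu_T$. In particular, $\tilde\nu_T$ and $\ell_T$ are bounded. Each $p_T$ is monotone and bounded, so Helly's theorem provides limit points. Fatou's lemma gives $J_f(\phi)\ge\int p\,df$.

A burst spends at most $\zeta\wedge k$ time units with $0<S\le k$, and $\mathbf N[\zeta\wedge k]=Q(k)$. By (F1), $p_T(0)-p_T(k)\le Q(k)\ell_T$.

Given the past at the start of a burst, the next sample, including the extra one at $T$, is a stopping time $\sigma$ of that burst. The burst spends $(\sigma\wedge\zeta-k)^+$ time units with $S>k$, and it uses a sample if $\sigma<\zeta$. Hence (F1) and Lemma 1 give

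$$p_T(k)+\lambda_z\nu_T\ge\rho_{k,z}\,\ell_T .$$

For a mismatch-driven policy, $\sigma$ is the smaller of the deadline and the time left until $T$. It does not depend on the path of the burst, so part 2 of Lemma 1 gives (5) at horizon $T$, with $\nu_T$ in place of $\delta$.

Since $\limsup\nu_T\le\delta$, passing to the limit proves (2)–(5). ∎

## Appendix C: Proof of Proposition 1

Let $(k,z)\ne(0,c)$ and $\sigma=\sigma_{k,z}$. The cycles of $\phi_{k,z}$ are independent and identically distributed. By (F1), the local time of a cycle is exponential with mean $y=1/\mathbf N(\sigma<\zeta)$. The mean time per cycle with $S>j$ is $y\,\mathbf N[(\sigma\wedge\zeta-j)^+]$.

Apply (8) to the cycle truncated at time $t$, and let $t\to\infty$. The mean time below $c$ is then $A+By$, so

$$\frac1{r(k,z)}=A+\big(B+\mathbf N[\sigma\wedge\zeta]\big)\,y. \tag{9}$$

For an age threshold, $y=1/q(n)$ and $\mathbf N[\sigma\wedge\zeta]=Q(n)$. For a level threshold, $y=h(z)$ and $\mathbf N[\sigma\wedge\zeta]=g(z)/h(z)$. The stated formulas follow from the renewal-reward theorem.

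In both families, the mean cycle length is continuous and strictly increasing, and it starts at $A$. It is unbounded for age thresholds because $Q(n)/q(n)\ge n$. It is unbounded for level thresholds because the diffusion does not explode. This gives $n_\delta$ and $z_\delta$.

Finally, let $0<k<n_\delta$. The Markov property at time $k$ gives, for $z>c$,

$$\frac1y=\mathbf N\Big[1\wedge\frac{h(\omega_k)}{h(z)};\,\zeta>k\Big],$$

$$\mathbf N[\sigma\wedge\zeta]=Q(k)+\mathbf N\Big[\frac{g(z)h(\omega_k)}{h(z)}-g(\omega_k);\ \zeta>k,\ \omega_k<z\Big].$$

By dominated convergence, $r(k,\cdot)$ is continuous on $[c,\infty)$. Since $r(k,c)>\delta$ and $r(k,z)\le r(0,z)\to0$, it takes the value $\delta$. ∎

## Appendix D: Proofs of Proposition 2 and Theorem 1

*Proposition 2.* Suppose that positive numbers $y,\Phi,\lambda$ satisfy

$$A+By+\Phi=\frac1\delta,\qquad p(0)+\lambda\delta\ge(\Phi+\lambda)\frac{\ell}{y}.$$

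We claim that $p(k)\ge\delta(\Phi-Q(k)y)^+$. We may assume $Q(k)\le\Phi/y$.

- If $\ell\le\delta y$, then (2) gives $p(0)\ge\delta\Phi$. The claim follows from (3).
- If $\ell>\delta y$, the second hypothesis gives $p(0)\ge\Phi\ell/y$. Then (3) gives $p(k)\ge\ell(\Phi/y-Q(k))\ge\delta(\Phi-Q(k)y)$.

For a general policy, take $(y,\Phi,\lambda)=(h(z_\delta),g(z_\delta),\lambda_{z_\delta})$ and use (4) with $k=0$. For a mismatch-driven policy, take $(y,\Phi,\lambda)=(1/q,\,Q/q,\,1/\eta)$ evaluated at $n_\delta$, and use (5). ∎

*Theorem 1.* Part 1 follows by integrating $p\ge P_{n_\delta}$ against $df$.

For part 2, relations (2) and (3) give $1-p(k)\le A\delta+(B+Q(k))\ell$. Combining this with (4) yields

$$p(k)+\lambda_z\delta\ge\rho_{k,z}\,\frac{1-p(k)-A\delta}{B+Q(k)},$$

which is a lower bound on $p(k)$. The policy $\phi_{k,z}$ has $\tilde\nu=\delta$. It never interrupts a burst before age $k$, so (3) is an equality for it. By Lemma 1, so is (4). It therefore attains the bound, and its cost is positive because $z>c$.

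Any other optimal policy must also have $\tilde\nu=\delta$ and equality in (3) and (4), at every limit point. These equations determine $\ell$ and $p(0)$. ∎

## Appendix E: Proof of Proposition 3

Write $h$ and $g$ for their values at $z=z_\delta$. We have

$$0<g/h=\mathbf N[\zeta\wedge H_z]<\mathbf N[\zeta]=Q(\infty),$$

so $n^*$ exists and is unique. Apply part 1 of Lemma 1 with $k=0$ and $\sigma=n^*$. It gives $Q(n^*)+\lambda_zq(n^*)\ge(g+\lambda_z)/h$, that is, $hq(n^*)\ge1$.

Since $1/\delta=A+(B+Q(n^*))h$, it follows that

$$P_{n^*}(k)\le\frac{(Q(n^*)-Q(k))^+}{A/h+B+Q(n^*)}=\delta\,(g-Q(k)h)^+ .$$

By (6) and Lemma 2, $J_f(\phi_{n^*,c})\le J_f(\phi)$ for every feasible $\phi$ and every goal. Finally,

$$\frac{r(n^*,c)}{\delta}=\frac{A+(B+Q(n^*))\,h}{A+(B+Q(n^*))/q(n^*)}\le h\,q(n^*). \qquad∎$$

## Appendix F: Proof of Theorem 2

Throughout, $z=z_\delta$ and $n=n^*$. Without an argument, $h$ and $g$ denote $h(z)$ and $g(z)$.

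### Part 1

By (1), $z=\delta^{-1/2}$ and $Q(n)=h$. Hence $hq(n)=4/\pi$ and $n=\pi h^2/8$.

For sharpness, let $u=c\sqrt\delta$ with $u^2<1/2$. Suppose that $\kappa\le2$ satisfies the condition defining $\kappa(\delta)$. Apply that condition to the goal $\mathbb 1\{s>0\}$. By Theorem 1, the age threshold of rate $r=\kappa\delta$ is within tolerance for at least a fraction $1-(1-u)^2$ of the time.

Let $y$ be its mean local time per cycle. By (1) and (9), $c^2+2cy+4y^2/\pi=1/r$, so $y\le\sqrt{\pi/(4r)}$. Therefore

$$2u-u^2\le r(c^2+2cy)\le\kappa u^2+u\sqrt{\pi\kappa}.$$

Dividing by $u$ and letting $u\to0$ gives $\liminf\kappa(\delta)\ge4/\pi$.

### A general bound

Let $F(s)=h\,\mathbf N(s<\zeta<H_z)$. Since $\mathbf N(H_z<\zeta)=1/h$, we have $hq(s)\le1+F(s)$.

From a point $x\in(c,z)$, the diffusion returns to $c$ before reaching $z$ with probability $1-h(x)/h$. By (F2),

$$I_0:=\int_0^\infty F=\frac1h\int_c^z(h-h(x))^2m(x)\,dx,$$

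$$I_1:=g-I_0=\frac1h\int_c^zh(x)(h-h(x))\,m(x)\,dx .$$

Put $\Lambda=I_0/I_1$. From $g=hQ(n)\le n+\int_0^nF$ we obtain $I_1+\int_n^\infty F\le n$. Multiplying by $\Lambda$ gives

$$\int_0^\infty F+\Lambda\int_n^\infty F\le\Lambda n .$$

By (F3), $F$ is log-convex, and it is integrable. Thus there is $t>0$ with $F(s)\ge F(n)e^{-t(s/n-1)}$ for all $s>0$. Substituting this bound yields

$$F(n)\le\frac{\Lambda t}{e^t+\Lambda}.$$

Let $w=w(\Lambda/e)$. The tangent to the exponential at $w+1$ gives $e^t\ge e^{w+1}(t-w)=\Lambda(t-w)/w$. Hence $F(n)\le w$, and Proposition 3 gives

$$\kappa(\delta)\le1+w(\Lambda/e). \tag{10}$$

### Part 2

Change variables to $v=h(x)/h\in[0,1]$. Then $m(x)\,dx=h\,\theta(v)\,dv$, where $\theta=2/h'(x)^2$ is non-decreasing because $\mu\ge0$. Therefore

$$2I_1-I_0=h^2\int_0^1(1-v)(3v-1)\,\theta(v)\,dv\ge h^2\,\theta(\tfrac13)\int_0^1(1-v)(3v-1)\,dv=0 .$$

Thus $\Lambda\le2$, and (10) applies with $w(2/e)=0.463\ldots$

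### Part 3

Let $\bar h(z)$ be the mean of $h(x)$ under the weight $(h(z)-h(x))m(x)$ on $[c,z]$. The formulas for $I_0$ and $I_1$ give $\Lambda\le h/\bar h(z)$.

Raising $z$ multiplies this weight by an increasing function of $x$ and adds mass on the right. Hence $\bar h$ is non-decreasing, and it is bounded away from $0$ as $\delta\to0$. Since $h\le1/(B\delta)$, we get $\Lambda=O(1/\delta)$. The claim follows from (10), because $w(x)-\ln x\to-\infty$.

### Part 4

For both sources, $M=\int_c^\infty m$ is finite and $h(\infty)=\infty$. By (F2), $Q(\infty)=M$. The mean return time from $z$ to $c$ is

$$R(z)=Mh(z)-g(z)=\int_c^zh'(x)\int_x^\infty m(u)\,du\,dx .$$

It satisfies $R(z)=o(h(z))$, so $1/\delta\sim(B+M)h$.

For the constant pull, Girsanov's theorem gives $\mathbf N(\zeta\in ds)=e^{-b^2s/2}(2\pi s^3)^{-1/2}ds$. Hence $\eta_\infty=b^2/2$. Also $R(z)=(z-c)/b$ and $\ln(1/\delta)\sim2bz$.

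For the Ornstein–Uhlenbeck source, the drift above $c$ is at most $-|a|c$. Comparison with the constant pull $b=|a|c$, through the formula for $q$ in (F2), gives $\eta_\infty\ge a^2c^2/2$. Also $R'(z)\sim1/(|a|z)$ and $\ln(1/\delta)\sim|a|z^2$.

Both assertions therefore follow once we prove

$$\kappa(\delta)\sim\eta_\infty R(z). \tag{11}$$

*Upper bound.* We have $\int_n^\infty q=R(z)/h\to0$, so $n\to\infty$. Since $\eta$ is non-increasing, $\int_n^\infty q\ge q(n)/\eta(n)$. Thus

$$\kappa(\delta)\le hq(n)\le\eta(n)R(z)=(\eta_\infty+o(1))R(z).$$

In particular, $\delta\kappa(\delta)\to0$.

*Lower bound.* Fix $k>0$ and put $\bar p=(M-Q(k))/(B+M)$. Consider a threshold policy $\phi_{j,x}$ with $j\ge k$. Let $r$ be its rate, $y$ its mean local time per cycle, and $\bar R$ the mean of $R$ at its sampling position.

Interrupting a burst removes a mean time $\bar R$, all of it at ages above $k$. Hence

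$$\frac1r=A+(B+M)y-\bar R,\qquad \frac{p(k)}r=(M-Q(k))y-\bar R .$$

Eliminating $y$ gives

$$p(k)=\bar p-r\big(\bar pA+(1-\bar p)\bar R\big). \tag{12}$$

For an age threshold $j\ge k$, we have $\bar R=\int_j^\infty q/q(j)\le1/\eta_\infty$.

The policy $\phi_{k,z}$ is feasible and has $\bar R\ge R(z)$. For both sources, the drift $\mu+h'/h$ in (F2) grows at most linearly at infinity, so the corresponding diffusion does not explode. Therefore, as $\delta\to0$,

$$1/y\ge\mathbf N(k\le H_z<\zeta)=(1-o(1))/h .$$

Since $1/r\le A+(B+M)y$, the rate of $\phi_{k,z}$ is at least $(1-o(1))\delta$.

Now let $\kappa\le\kappa(\delta)+1$ satisfy the condition defining $\kappa(\delta)$, and apply it to the goal $\mathbb 1\{s>k\}$. By Theorem 1, the age threshold of rate $\kappa\delta$ is at least as good as $\phi_{k,z}$. Its timer exceeds $k$ for small $\delta$, because $\kappa\delta\to0$. Comparing the two policies by (12) gives

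$$\kappa\Big(\bar pA+\frac{1-\bar p}{\eta_\infty}\Big)\ge(1-o(1))(1-\bar p)R(z).$$

Let $\delta\to0$, and then let $k\to\infty$, so that $\bar p\to0$. This proves (11). ∎

## Appendix G: Proof of Theorem 3

### Part 1

Let $\Delta=\mathrm{Err}(\phi)-\mathrm{Err}^d(\delta)$. We may assume $\Delta>0$ and $J_f(\phi)<\infty$. Choose a limit point with $p(0)=\mathrm{Err}(\phi)$, and put

$$\xi=A(\delta-\tilde\nu)\ge0,\qquad \ell_0=\delta/q(n_\delta).$$

The age threshold $\phi_{n_\delta,c}$ satisfies $1-\mathrm{Err}^d(\delta)=A\delta+B\ell_0$. Subtracting this from (2) gives $B(\ell-\ell_0)=\xi-\Delta$.

*Case 1: $\xi\le\Delta$.* Here $\ell\le\ell_0$. For $k\le n_\delta$, relation (3) gives

$$p(k)\ge\Delta+\mathrm{Err}^d(\delta)-Q(k)\ell_0=\Delta+P_{n_\delta}(k)\ge(1+\Delta)P_{n_\delta}(k).$$

For $k>n_\delta$ we have $P_{n_\delta}(k)=0$. Integrating against $df$ gives $J_f(\phi)\ge(1+\Delta)J_f^d(\delta)\ge(1+\Delta)J_f^*(\delta)$.

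*Case 2: $\xi>\Delta$.* We turn the unused budget into error-free time. For a horizon $T$ in the chosen sequence, build a block as follows.

1. Run $\phi$ for $T$ time units, with the extra sample at the end.
2. Whenever a sample is due at a position $x<c$, suspend $\phi$ until $Z$ reaches $c$, and sample then. Resume $\phi$ with the suspended stretch deleted from its history.
3. Append $\lceil T(\delta-\nu_T)^+\rceil$ cycles of $\phi_{0,c}$.

The error restarts from $0$ after each sample, so step 2 does not change the law of what $\phi$ sees. Each suspension adds mean time $A-\psi(x)$ and no cost. Each appended cycle adds mean time $A$ and no cost.

A block therefore has $T\delta+o(T)$ samples on average, mean length $T(1+\xi)+o(T)$, and mean cost at most $TJ_f(\phi)+o(T)$. Repeat independent blocks. For large $T$, the resulting policy is feasible, because its rate tends to $\delta/(1+\xi)<\delta$. Letting $T\to\infty$ gives

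$$J_f^*(\delta)\le\frac{J_f(\phi)}{1+\xi}\le\frac{J_f(\phi)}{1+\Delta}.$$

### Part 2

By Appendix D, the optimal policies for the goal $\mathbb 1\{s>k\}$ satisfy

$$1-p(k)=A\delta+(B+Q(k))\ell,\qquad p(0)=p(k)+Q(k)\ell .$$

As $k\uparrow n_\delta$, we have $0\le p(k)\le P_{n_\delta}(k)\to0$. Hence $\ell\to(1-A\delta)/(B+Q(n_\delta))=\ell_0$, and $p(0)\to Q(n_\delta)\ell_0=\mathrm{Err}^d(\delta)$.

### Part 3

Let $y=1/q(n_\delta)$ and $h=z_\delta-c$. The two threshold policies have the same rate, so (1) and (9) give

$$2cy+\frac4\pi y^2=2ch+h^2 .$$

This forces $y<h$, and then $\frac4\pi y^2-h^2=2c(h-y)>0$. Therefore

$$\frac{\mathrm{Err}^d(\delta)}{\mathrm{Err}^*(\delta)}=\frac4\pi\Big(\frac yh\Big)^2\in\Big(1,\frac4\pi\Big).$$

As $c^2\delta\uparrow1$, both $h/c$ and $y/c$ tend to $0$. Hence $y/h=(2c+h)/(2c+4y/\pi)\to1$, and the ratio tends to $4/\pi$. ∎
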